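# Local superlinear convergence of inexact inverse iteration with secant shifts and a fixed tolerance for the generalised nonsymmetric eigenproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns inexact inverse iteration for a simple finite eigenvalue of a regular pencil $A-\lambda M$. The matrix $M$ may be singular, and nothing is assumed about the inner solves except a bound $\tau$ on their relative residuals. For fixed $\tau$, the existing theory of this iteration gives linear convergence. We introduce a shift which is computed from a two-column least squares problem and needs no adjoint. With this shift the error after $k$ steps is $O((\Gamma/\sqrt k)^k)$, provided that the starting vector is close enough to the eigenvector and $\tau$ is below the reciprocal of the eigenvalue condition number. If the right-hand side and the eigenvector update are changed as well, a rate of this form holds locally for every $\tau<1$. In both cases we determine $\Gamma$ in the limit of small initial error. We show that, in bounds independent of the dimension, it cannot be reduced by any deterministic adjoint-free method with the corresponding class of right-hand sides.

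**Key words.** Inexact inverse iteration, nonsymmetric generalised eigenproblem, superlinear convergence, lower bounds

**AMS subject classifications.** Primary 65F15. Secondary 15A18, 65Y20.

## 1. Introduction

Given $A,M\in\mathbb C^{n\times n}$, we seek a simple finite eigenvalue $\lambda$ and a right eigenvector $x_*$ of

$$Ax=\lambda Mx. \tag{1.1}$$

A step of inexact inverse iteration chooses a shift $\sigma_i$, finds a vector $y_i$ with

$$\|(A-\sigma_iM)y_i-b_i\|\le\tau_i\|b_i\|, \tag{1.2}$$

where $b_i=Mx_i$, and rescales $y_i$ to obtain $x_{i+1}$. We ask how fast the iteration can converge when the tolerance is not decreased and (1.2) is all that is known about the solver. The answer involves the angle $\theta$ between $Mx_*$ and the left eigenvector $u$; the number $\sec\theta$ is the condition number of $\lambda$ meant in this paper.

Golub and Ye [9] analysed a fixed shift with decreasing tolerances, and Berns-Müller and Spence [3] treated variable shifts for positive definite $M$. Our starting point is the theorem of Freitag and Spence [7, Theorem 3.4], which allows $M$ to be singular. Its variable shift part requires, in the limit, a tolerance below $\frac12\cos\theta$. It gives linear convergence for a fixed tolerance, and quadratic convergence for a tolerance proportional to the eigenvalue residual. Szyld and Xue [18] showed that suitable sequences of tolerances preserve the order of the exact methods for nonlinear eigenproblems too.

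Faster convergence at a fixed tolerance is known when more is assumed. It is at least quadratic for Hermitian problems [2, 14]. It is quadratic for the two-sided Rayleigh quotient iteration, which also solves with $(A-\sigma_iM)^H$ [6, 10], and for Krylov solvers with a tuned preconditioner, whose residuals have a special structure [17]. For the one-sided nonsymmetric iteration under (1.2) alone, we know of no result better than linear convergence.

Write $\tau_i\le\tau=\sin\varphi<1$, and put

$$\kappa=\tan\theta\tan\varphi,\qquad \Gamma_1^2=\log\frac1{1-\kappa^2},\qquad \Gamma_2^2=\tan^2\varphi\,\log\sec^2\theta. \tag{1.3}$$

The constant $\Gamma_1$ is used only when $\kappa<1$, which is equivalent to $\tau<\cos\theta$. For a sufficiently small initial error $\varepsilon$ we prove the following.

1. Let $\tau<\cos\theta$. Changing only the shift makes the iteration converge superlinearly, with error $O(((\Gamma_1^2+O(\varepsilon))/k)^{k/2})$. With tolerances proportional to the residual, convergence is superquadratic. No shift strategy can guarantee convergence when $\tau>\cos\theta$.
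2. If the right-hand side and the eigenvector update are also changed, every $\tau<1$ is allowed, whatever the condition number. The error is then $O(((\Gamma_2^2+O(\varepsilon))/k)^{k/2})$.
3. In bounds independent of $n$, no deterministic method without access to $A^H$ can improve on $\Gamma_2$. If its right-hand sides lie in the range of $M$, it cannot improve on $\Gamma_1$.

Thus both rates in the variable shift part of [7, Theorem 3.4] are improved, and so is the range of tolerances. Each step still needs only one solve. The results are local, assume exact arithmetic and count outer iterations. The fixed shift part of that theorem is not addressed.

Our shift is the generalised Rayleigh quotient $c^HAx/c^HMx$ of [7, (2.9)], with $c$ updated by a secant condition. Several ingredients come from elsewhere. Deducing superlinear convergence from square summable secant corrections goes back to Broyden, Dennis and Moré [4]. Lin, Ye and Zhang [15] give rates of the form $(C/\sqrt k)^k$ for Broyden's method, and Jarlebring [12] applies that method to eigenproblems. These methods update an approximate Jacobian, whereas we update one vector and leave the solver arbitrary. Our update is related to the projected updates of Gay and Schnabel [8], and it compresses earlier constraints into one as in Haugazeau's method; see [1]. The role of left vectors as right-hand sides in inverse iteration is classical [11], and extraction by residual minimisation is in the spirit of Jia [13]. The lower bounds use a resisting oracle, as in Nemirovsky and Yudin [16]; see [5] for lower bounds on adjoint-free linear solvers with exact products.

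Section 2 collects the facts about (1.1) that we need. Section 3 presents the algorithm and proves the main convergence theorem. Section 4 contains the lower bounds. Section 5 gives two examples, on the usual Rayleigh quotient shift and on the range of tolerances.

All norms are 2-norms.

## 2. Preliminary results on the generalised eigenproblem

Let the pencil be regular, and let $\lambda$ be a simple root of $\det(A-\sigma M)$ with right and left eigenvectors $x_*$ and $u$. Then $u^HMx_*\ne0$; see [7, (2.8)]. Angles are taken between complex lines, so $\cos\angle(a,b)=|a^Hb|/(\|a\|\|b\|)$. From now on $\theta\in(0,\pi/2)$ is any number with

$$\angle(u,Mx_*)\le\theta. \tag{2.1}$$

The separation of $\lambda$ is measured by a number $\nu>0$ such that

$$\|(A-\lambda M)\xi\|\ge\nu\operatorname{dist}(M\xi,\operatorname{span}\{Mx_*\})\quad\text{for all }\xi\in\mathbb C^n. \tag{2.2}$$

Such a number exists because $x_*$ spans the kernel of $A-\lambda M$. The starting vector is assumed to satisfy

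$$\|Mx_0\|=1,\qquad \|(A-\lambda M)x_0\|\le\varepsilon\nu. \tag{2.3}$$

Fix $\tau=\sin\varphi\in(0,1)$. If $b\neq0$ and $\|G-b\|\le\tau\|b\|$, then $G\ne0$ and $\angle(G,b)\le\varphi$. Conversely, if $\angle(G,b)\le\varphi$, then a nonzero multiple of $G$ lies within $\tau\|b\|$ of $b$.

The letter $C$ denotes positive constants that depend only on $\theta$ and $\tau$ and may change from line to line. "Small" means below a positive threshold depending only on $\theta$ and $\tau$. In the lemmas and proofs of sections 2 and 3 we replace $A$ by $A/\nu$, so that $\nu=1$.

Set

$$z=Mx_0,\qquad P=I-zz^H,\qquad \mathcal N=\{\xi:z^HM\xi=0\}.$$

By (2.2) and (2.3), $\sin\angle(z,Mx_*)\le\varepsilon$. For small $\varepsilon$ we may therefore normalise the eigenvectors by $z^HMx_*=1$ and $u^Hz=1$. Then

$$\|PMx_*\|\le2\varepsilon,\qquad \|u-z\|=\tan\angle(u,z)\le\tan\theta+C\varepsilon. \tag{2.4}$$

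Finally, define $F(\sigma):\mathcal N\to z^\perp$ by $F(\sigma)\xi=P(A-\sigma M)\xi$.

**Lemma 2.1.** *There is a $\delta>0$, depending only on $\theta$, such that the following hold when $\varepsilon$ is small and $|\sigma-\lambda|,|\sigma'-\lambda|\le\delta$.*

*(a) $F(\sigma)$ is bijective and $\|MF(\sigma)^{-1}\|\le C$.*

*(b) There is a unique $\omega(\sigma)\perp z$ such that $z+\omega(\sigma)$ is orthogonal to $(A-\sigma M)\mathcal N$. It satisfies $\omega(\lambda)=u-z$ and $\|\omega(\sigma)-\omega(\sigma')\|\le C|\sigma-\sigma'|$.*

*(c) If $z^HMx=1$, then $|\sigma-\lambda|+\|M(x-x_*)\|\le C\|(A-\sigma M)x\|$.*

*Proof.* Let $\xi\in\mathcal N$ and $h=(A-\lambda M)\xi$. Since $M\xi\perp z$, (2.2) gives $\|h\|\ge\sqrt{1-\varepsilon^2}\,\|M\xi\|$. Since $u^Hh=0$, we have $z^Hh=-(u-z)^HPh$, and so $\|h\|\le\|u\|\|Ph\|$. Hence $\|M\xi\|\le C\|F(\lambda)\xi\|$. If $F(\lambda)\xi=0$, then $h=0$, so $\xi\in\mathcal N\cap\operatorname{span}\{x_*\}=\{0\}$. Both $\mathcal N$ and $z^\perp$ have dimension $n-1$, which proves (a) for $\sigma=\lambda$. The general case follows by a Neumann series from

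$$F(\sigma)=\bigl(I-(\sigma-\lambda)MF(\lambda)^{-1}\bigr)F(\lambda).$$

The condition in (b) reads $\omega(\sigma)^HF(\sigma)=-z^HA|_{\mathcal N}$. It has a unique solution, which is $u-z$ when $\sigma=\lambda$. Subtracting the equations for $\sigma$ and $\sigma'$ gives

$$(\omega(\sigma)-\omega(\sigma'))^H=(\sigma-\sigma')\,\omega(\sigma')^HMF(\sigma)^{-1}\quad\text{on }z^\perp.$$

Taking $\sigma'=\lambda$ shows that $\|\omega(\sigma)\|\le C$, and the Lipschitz bound then follows.

For (c), write

$$r=(A-\sigma M)x=(A-\sigma M)(x-x_*)+(\lambda-\sigma)Mx_*,$$

where $x-x_*\in\mathcal N$. Then $(z+\omega(\sigma))^Hr=(\lambda-\sigma)(1+\omega(\sigma)^HPMx_*)$, so $|\lambda-\sigma|\le C\|r\|$ by (2.4). Now apply (a) to $F(\sigma)(x-x_*)=Pr-(\lambda-\sigma)PMx_*$. ∎

By (a) and (c), $A-\sigma M$ is nonsingular for $0<|\sigma-\lambda|\le\delta$.

## 3. Inexact inverse iteration with secant shifts

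The algorithm has a *standard* and a *modified* form, which differ in steps 2 and 4.

**Algorithm 3.1.** *Input:* $x_0$ with $\|Mx_0\|=1$. Set $z=Mx_0$, $c_0=z$ and $v_0=0$. For $i=0,1,2,\dots$

1. Set $\sigma_i=c_i^HAx_i/c_i^HMx_i$ and $r_i=(A-\sigma_iM)x_i$.
2. Set $b_i=Mx_i$ (standard) or $b_i=c_i$ (modified). Choose $\tau_i\le\tau$ and find any $y_i$ satisfying (1.2).
3. Set $\alpha_i=z^HMy_i$ and $\mathcal V_{i+1}=\operatorname{span}\{v_i,\ y_i-\alpha_ix_i\}$.
4. Set $x_{i+1}=y_i/\alpha_i$ (standard), or let $x_{i+1}$ minimise $\|P(A-\sigma_iM)x\|$ over $x\in x_i+\mathcal V_{i+1}$ (modified).
5. Let $v_{i+1}$ minimise $\|z-(A-\sigma_iM)v\|$ over $v\in\mathcal V_{i+1}$. With $f=z-(A-\sigma_iM)v_{i+1}$, set $c_{i+1}=f/\|f\|^2$.

The standard form is [7, Algorithm 3.1] with a particular shift and normalisation. Once $Ay_i$ and $My_i$ are available, the rest of a step takes $O(n)$ operations in either form, since the images of $x_i$ and $v_i$ under $A$ and $M$ can be updated.

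If $\sigma_i=\lambda$, the eigenvalue has been found and the iteration ends. All statements below refer to the steps that are carried out. In both forms, induction gives

$$z^HMx_i=1,\qquad x_{i+1}-x_i\in\mathcal V_{i+1}\subseteq\mathcal N,\qquad c_i^Hr_i=0. \tag{3.1}$$

We study the vectors $c_i$ in section 3.1, bound one step in section 3.2, and obtain the rates in section 3.3.

### 3.1. The measure of convergence and the test vectors

Convergence is measured by $\|r_i\|$, which controls the eigenvalue and eigenvector errors through Lemma 2.1(c). Let $\eta\ge\varepsilon$ be small. We work under the following hypothesis, which is verified in Lemma 3.4.

> $(H_k)$ The quantities $x_j,c_j,\sigma_j$ are defined and $|\sigma_j-\lambda|\le\delta$ for $j\le k$, and $\sum_{j\le k}\|r_j\|\le\eta$.

The constants $C$ will not depend on $k$ or $\eta$. Put $e_0=0$ and $e_j=|\sigma_j-\sigma_{j-1}|$ for $j\ge1$. Under $(H_k)$, Lemma 2.1 and (2.4) give, for $j\le k$,

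$$|\sigma_j-\lambda|+\|M(x_j-x_*)\|\le C\|r_j\|, \tag{3.2}$$

$$\|PMx_j\|\le C\eta,\qquad \|\omega(\sigma_j)\|\le\tan\theta+C\eta,\qquad \sum_{i\le k}e_i\le C\eta. \tag{3.3}$$

Write $w_i=c_i-z$, $\Delta_i=c_{i+1}-c_i$ and $\mathcal W_{i+1}=F(\sigma_i)\mathcal V_{i+1}\subseteq z^\perp$. The vectors $c_i$ need not converge to $u$. What matters is that their increments are square summable.

**Lemma 3.2.** *Assume $(H_k)$, and let $y_k$ be given. For $i\le k$, the vector $c_{i+1}$ is defined and $w_{i+1}$ is the orthogonal projection of $\omega(\sigma_i)$ onto $\mathcal W_{i+1}$. In particular, $w_{i+1}\perp z$ and $\|w_{i+1}\|\le\tan\theta+C\eta$. There is also a vector $\tilde w_i\in\mathcal W_{i+1}$ such that*

$$\|\tilde w_i-w_i\|\le Ce_i\|w_i\|. \tag{3.4}$$

*Moreover,*

$$|\Delta_i^Hw_i|\le Ce_i\|w_i\|,\qquad \sum_{i\le k}\|\Delta_i\|^2\le C. \tag{3.5}$$

*Proof.* The residual $f$ in step 5 is nonzero because $(z+\omega(\sigma_i))^Hf=1$. It is orthogonal to $(A-\sigma_iM)\mathcal V_{i+1}$, so $z^Hf=\|f\|^2$ and

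$$w_{i+1}=-F(\sigma_i)v_{i+1}/\|f\|^2\in\mathcal W_{i+1}. \tag{3.6}$$

Both $z+w_{i+1}$ and $z+\omega(\sigma_i)$ are orthogonal to $(A-\sigma_iM)\mathcal V_{i+1}$. Their difference lies in $z^\perp$ and is therefore orthogonal to $\mathcal W_{i+1}$. This proves the projection property.

For $i=0$ we have $w_0=0$ and take $\tilde w_0=0$. For $i\ge1$ set

$$\tilde w_i=F(\sigma_i)F(\sigma_{i-1})^{-1}w_i=w_i-(\sigma_i-\sigma_{i-1})MF(\sigma_{i-1})^{-1}w_i.$$

By (3.6) at the previous step, $\tilde w_i$ is a multiple of $F(\sigma_i)v_i\in\mathcal W_{i+1}$. Lemma 2.1(a) gives (3.4).

Since $w_{i+1}-\omega(\sigma_i)\perp\tilde w_i$ and $\omega(\sigma_{i-1})-w_i\perp w_i$,

$$\Delta_i^Hw_i=(w_{i+1}-\omega(\sigma_i))^H(w_i-\tilde w_i)+(\omega(\sigma_i)-\omega(\sigma_{i-1}))^Hw_i.$$

The first bound in (3.5) follows from (3.4) and Lemma 2.1(b). The second follows from (3.3) on summing the identity

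$$\|w_{i+1}\|^2-\|w_i\|^2=\|\Delta_i\|^2+2\operatorname{Re}\Delta_i^Hw_i \tag{3.7}$$

over $i\le k$. ∎

### 3.2. A one step bound

The next lemma shows that in each step either the residual falls sharply or the test vector changes substantially. Put

$$g_i=(A-\sigma_iM)x_{i+1},\qquad \gamma_i=\Delta_i^Hr_i,\qquad T=\tan\varphi+C_0\eta,$$

where $C_0$ is a sufficiently large constant depending only on $\theta$ and $\tau$.

**Lemma 3.3.** *Assume $(H_k)$, and let $y_k$ satisfy (1.2). In the standard form assume also that $\tau<\cos\theta$. Then, for $i\le k$, the quantities $x_{i+1}$ and $\sigma_{i+1}$ are defined, $|\sigma_{i+1}-\lambda|\le\delta$, and*

$$\|g_i\|+\|r_{i+1}\|\le C\|\Delta_i\|\|r_i\|,\qquad \|P(r_{i+1}-g_i)\|\le C\eta|\gamma_i|. \tag{3.8}$$

*In the standard form,*

$$\|Pg_i\|-T|w_{i+1}^Hg_i|\le T|\gamma_i|, \tag{3.9}$$

*and in the modified form,*

$$\|Pg_i\|\le T\,\frac{\|\Delta_i\|}{\|c_i\|}\,\|Pr_i\|. \tag{3.10}$$

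*Proof.* Let $G=(A-\sigma_iM)y_i$. Whenever $x_{i+1}$ is defined, (3.1) shows that $g_i-r_i\perp c_{i+1}$, and hence

$$z^Hg_i+w_{i+1}^Hg_i=c_{i+1}^Hg_i=c_{i+1}^Hr_i=\gamma_i. \tag{3.11}$$

*Standard form.* By (1.2) and (3.3), $\angle(G,z)\le\varphi+C\eta$. Thus $z^HG\ne0$ and $\|PG\|\le T|z^HG|$. As $\kappa<1$ and $\eta$ is small,

$$T\|w_{i+1}\|\le T\|\omega(\sigma_i)\|\le\kappa+C\eta\le(1+\kappa)/2<1. \tag{3.12}$$

It follows that $(z+\omega(\sigma_i))^HG\ne0$. Therefore $y_i\notin\mathcal N$, that is, $\alpha_i\ne0$. The vector $g_i=G/\alpha_i$ satisfies $\|Pg_i\|\le T|z^Hg_i|$, and (3.11) gives (3.9). By (3.12), $\|Pg_i\|\le C|\gamma_i|$.

*Modified form.* By (1.2) we can write $G=\mu c_i+G'$, where $\mu\ne0$, $G'\perp c_i$ and $\|G'\|\le|\mu|\|c_i\|\tan\varphi$. The vector $s=G-\alpha_ir_i$ belongs to $(A-\sigma_iM)\mathcal V_{i+1}$. Hence

$$s':=Ps-\mu\tilde w_i=PG'+\mu(w_i-\tilde w_i)-\alpha_iPr_i$$

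belongs to $\mathcal W_{i+1}$, and (3.4) gives

$$\operatorname{dist}(s',\operatorname{span}\{Pr_i\})\le|\mu|\,(\|c_i\|\tan\varphi+Ce_i).$$

Next, since $c_i^Hr_i=0$ and $\Delta_i\perp z$,

$$0=c_{i+1}^Hs=\mu\|c_i\|^2+\Delta_i^Hs'+\mu\,\Delta_i^H\tilde w_i.$$

With (3.4) and (3.5) this yields $\|\Delta_i\|\|s'\|\ge|\mu|(\|c_i\|^2-Ce_i)>0$. By step 4, $\|Pg_i\|=\operatorname{dist}(Pr_i,\mathcal W_{i+1})$, so

$$
\begin{aligned}
\|Pg_i\|&\le\operatorname{dist}(Pr_i,\operatorname{span}\{s'\})
=\frac{\|Pr_i\|}{\|s'\|}\operatorname{dist}(s',\operatorname{span}\{Pr_i\})\\
&\le\frac{\|c_i\|\tan\varphi+Ce_i}{\|c_i\|^2-Ce_i}\,\|\Delta_i\|\|Pr_i\|.
\end{aligned}
$$

Since $\|c_i\|\ge1$ and $e_i\le C\eta$, this proves (3.10).

*Both forms.* We have shown that $\|Pg_i\|\le C\|\Delta_i\|\|r_i\|$, and (3.11) gives the same bound for $\|g_i\|$. In particular, $\|g_i\|\le C\eta$. Lemma 2.1(c), applied to $\sigma_i$ and $x_{i+1}$, and (2.4) yield $\|PMx_{i+1}\|\le C\eta$. Hence $|c_{i+1}^HMx_{i+1}-1|\le C\eta$, so $\sigma_{i+1}$ is defined. By (3.11),

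$$\sigma_{i+1}-\sigma_i=\frac{\gamma_i}{c_{i+1}^HMx_{i+1}},\qquad r_{i+1}=g_i-(\sigma_{i+1}-\sigma_i)Mx_{i+1}.$$

These identities give (3.8). With (3.2), they also give $|\sigma_{i+1}-\lambda|\le C\eta\le\delta$. ∎

### 3.3. Convergence rates

We first verify the hypothesis $(H_k)$.

**Lemma 3.4.** *In the standard form assume that $\tau<\cos\theta$. There is a constant $C_1\ge1$, depending only on $\theta$ and $\tau$, such that for small $\varepsilon$ the hypothesis $(H_k)$ holds at every step with $\eta=C_1\varepsilon$.*

*Proof.* We have $\sigma_0-\lambda=z^H(A-\lambda M)x_0$ and $r_0=P(A-\lambda M)x_0$. Thus $|\sigma_0-\lambda|\le\varepsilon$ and $\|r_0\|\le\varepsilon$, and $(H_0)$ holds.

Assume $(H_k)$. By (3.5), (3.8) and the arithmetic–geometric mean inequality,

$$\|r_j\|\le(C/j)^{j/2}\varepsilon\qquad(1\le j\le k+1),$$

with $C$ independent of $k$ and $\eta$. For this $C$, take $C_1=1+\sum_{j\ge1}(C/j)^{j/2}$, and let $\varepsilon$ be so small that Lemmas 3.2 and 3.3 apply with $\eta=C_1\varepsilon$. Then $\sum_{j\le k+1}\|r_j\|\le\eta$, and Lemma 3.3 supplies the rest of $(H_{k+1})$. ∎

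**Theorem 3.5 (Convergence of Algorithm 3.1).** *Let $\lambda$ be a simple finite eigenvalue of a regular pencil, let (2.1)–(2.3) hold, and let $\tau_i\le\tau=\sin\varphi\in(0,1)$. In each case below there are $\varepsilon_0,C>0$, depending only on $\theta$ and $\tau$, with the following property. If $\varepsilon\le\varepsilon_0$, then for every choice of solves satisfying (1.2) the algorithm continues unless a shift equals $\lambda$, and the stated bounds hold for $i\ge0$ and $k\ge1$.*

1. *If $\tau<\cos\theta$, the standard form satisfies*

$$\|r_{i+1}\|\le\beta_i\Bigl(\tau_i+\frac{\|r_i\|}{\nu}\Bigr)\|r_i\|,\qquad\text{where }\sum_i\beta_i^2\le C, \tag{3.13}$$

$$|\sigma_k-\lambda|+\|r_k\|\le C\Bigl(\frac{\Gamma_1^2+C\varepsilon}{k}\Bigr)^{k/2}\|r_0\|. \tag{3.14}$$

2. *For every $\tau<1$, the modified form satisfies $\|r_{i+1}\|\le\beta_i\|r_i\|$ with $\sum_i\beta_i^2\le C$, and*

$$|\sigma_k-\lambda|+\|r_k\|\le C\Bigl(\frac{\Gamma_2^2+C\varepsilon}{k}\Bigr)^{k/2}\|r_0\|. \tag{3.15}$$

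*In particular, $\|r_{i+1}\|=o(\|r_i\|)$ in both cases. In case 1, if $\tau_i=O(\|r_i\|)$, then $\|r_{i+1}\|=o(\|r_i\|^2)$.*

*Proof.* Scaling $A$ leaves $x_i$ and $c_i$ unchanged, so we take $\nu=1$. By Lemma 3.4, all the preceding estimates hold with $\eta=C_1\varepsilon$. The system in step 2 is nonsingular unless $\sigma_i=\lambda$, and no other breakdown can occur. Since $c_k^Hr_k=0$, we have $\|r_k\|\le\|c_k\|\|Pr_k\|$. In view of (3.2), it therefore suffices to prove (3.14) and (3.15) with $\|Pr_k\|$ on the left.

*Proof of (3.13).* Let

$$\Pi_j=I-\frac{Mx_jc_j^H}{c_j^HMx_j}.$$

Then $\|\Pi_j\|\le C$, $\Pi_jMx_j=0$ and $r_{i+1}=\Pi_{i+1}g_i$. Write $g_i=(Mx_i-d_i)/\alpha_i$, where $\|d_i\|\le\tau_i\|Mx_i\|$ and $1\le\|Mx_i\|\le C$. Then

$$r_{i+1}=\alpha_i^{-1}\Pi_{i+1}\bigl(M(x_i-x_{i+1})-d_i\bigr).$$

By (3.8), $|\alpha_i|^{-1}\le\|g_i\|/(1-\tau)\le C\|\Delta_i\|\|r_i\|$. By (3.2) and (3.8), $\|M(x_i-x_{i+1})\|\le C\|r_i\|$. Hence (3.13) holds with $\beta_i=C\|\Delta_i\|$, which is square summable by (3.5).

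*Proof of (3.14).* Define

$$a_i=1-T^2\|w_i\|^2,\qquad \Phi_i=\|Pr_i\|-T|w_i^Hr_i|.$$

We have $a_0=1$ and $\Phi_0=\|r_0\|$. By (3.12), $a_i\ge1-\kappa^2-C\varepsilon\ge1/C$ and $\|Pr_i\|\le C\Phi_i$.

Let $\ell_i$ and $R_i$ be the lengths of the components of $Pr_i$ in $\operatorname{span}\{w_i\}$ and orthogonal to it. The Cauchy–Schwarz inequality gives $T\|w_i\|\ell_i+\sqrt{a_i}R_i\le\|Pr_i\|$, that is, $\sqrt{a_i}R_i\le\Phi_i$. By (3.5),

$$|\gamma_i|\le\|\Delta_i\|R_i+Ce_i\ell_i\le\bigl(\|\Delta_i\|/\sqrt{a_i}+Ce_i\bigr)\Phi_i.$$

Also, (3.8) and (3.9) give $\Phi_{i+1}\le(T+C\varepsilon)|\gamma_i|$. Therefore $\Phi_{i+1}\le q_i\Phi_i$, where

$$q_i^2\le(1+C\varepsilon)\frac{T^2\|\Delta_i\|^2}{a_i}+Ce_i.$$

From (3.5) and (3.7),

$$\frac{T^2\|\Delta_i\|^2}{a_i}\le1-\frac{a_{i+1}}{a_i}+Ce_i\le\log\frac{a_i}{a_{i+1}}+Ce_i.$$

Summing and using (3.3), we obtain

$$\sum_{i<k}q_i^2\le(1+C\varepsilon)\log(1/a_k)+C\varepsilon\le\Gamma_1^2+C\varepsilon.$$

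The arithmetic–geometric mean inequality now proves (3.14).

*Proof of case 2.* The first assertion follows from (3.5) and (3.8). Put $t_i=\|\Delta_i\|/\|c_i\|$. Since $|\gamma_i|\le Ct_i\|Pr_i\|$, (3.8) and (3.10) give

$$\|Pr_{i+1}\|\le(\tan\varphi+C\varepsilon)\,t_i\,\|Pr_i\|. \tag{3.16}$$

By (3.5) and (3.7), $\|c_{i+1}\|^2\ge\|c_i\|^2(1+t_i^2)(1-Ce_i)$. Hence

$$\prod_{i<k}(1+t_i^2)\le(1+C\varepsilon)\|c_k\|^2\le S:=\sec^2\theta+C\varepsilon.$$

Superadditivity of the geometric mean and the inequality $\exp(x)-1\le x\exp(x)$ yield

$$\Bigl(\prod_{i<k}t_i^2\Bigr)^{1/k}\le S^{1/k}-1\le S^{1/k}\,\frac{\log S}{k}.$$

Multiplying the inequalities (3.16) gives (3.15). ∎

**Remark 3.6.** The residual used in [7] has norm $\min_\rho\|(A-\rho M)x_i\|$. This lies between $\|r_i\|/C$ and $\|r_i\|$, because $r_i=\Pi_i(A-\rho M)x_i$ for every $\rho$. Also, $F(\lambda)(x_i-x_*)=Pr_i+(\sigma_i-\lambda)PMx_i$, so $\|x_i-x_*\|\le C\|F(\lambda)^{-1}\|\|r_i\|$. The rates (3.14) and (3.15) therefore carry over to that residual and to the eigenvector error, even when $M$ is singular.

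**Remark 3.7.** The condition number enters $\Gamma_2$ only logarithmically. If it equals $10^6$, then [7, Theorem 3.4] requires a tolerance below $5\cdot10^{-7}$, while case 2 with $\tau=0.1$ gives $\Gamma_2\approx0.53$. The radius $\varepsilon_0$ and the constant $C$ also depend on the condition number, and we have not optimised them.

## 4. Lower bounds for one-sided methods

We now show that the constants in Theorem 3.5 are optimal. A *one-sided method* is a deterministic procedure that knows $M$, $x_0$, $Ax_0$ and the parameters $\theta,\tau,\nu,\varepsilon$. It learns about $A$ through two kinds of request, each chosen using all earlier answers.

- In a *product*, it names $x$ and receives $Ax$.
- In a *solve*, it names $\sigma$ and $b$, and receives $y$ and $Ay$ for some $y$ with $\|(A-\sigma M)y-b\|\le\tau\|b\|$.

It then outputs an estimate $\hat\lambda$. Storage and arithmetic are unrestricted. Both forms of Algorithm 3.1 are one-sided methods that produce $\sigma_k$ from $k$ solves.

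**Theorem 4.1.** *Let $\varepsilon,\nu>0$, $k\ge1$, $m\ge0$ and $n\ge k+m+3$. Consider a one-sided method using at most $k$ solves and $m$ products. In each case below there are a problem of order $n$ and admissible answers for which the stated bound holds. The problem has $\operatorname{rank}M=1$, has a single finite eigenvalue $\lambda$, which is simple, and satisfies (2.1)–(2.3) with $\|r_0\|=\varepsilon\nu\cos\theta$.*

1. *If $\tau<\cos\theta$ and all right-hand sides lie in the range of $M$, then*

$$|\hat\lambda-\lambda|\ge(1-\kappa^2)\cot\varphi\,\Bigl(\frac{\Gamma_1^2}{k+1}\Bigr)^{(k+1)/2}\|r_0\|.$$

2. *For arbitrary right-hand sides, if $k$ is so large that $(\sec^2\theta)^{1/(k+1)}\le2-\tau^2$, then*

$$|\hat\lambda-\lambda|\ge\cot\varphi\,\Bigl(\frac{\Gamma_2^2}{k+1}\Bigr)^{(k+1)/2}\|r_0\|.$$

*Proof.* We construct $A$ while answering the requests.

*The family of pencils.* Take a unit vector $z$ and a vector $r_0\perp z$ of the stated length. Put $M=zz^H$, $x_0=z$ and $Az=r_0$, so that $\mathcal N=z^\perp$. Suppose that $A$ maps $\mathcal N$ bijectively onto $u^\perp$, where $u^Hz=1$ and $\|u\|\le\sec\theta$. Then $\det(A-\sigma M)$ is a nonzero constant times $u^Hr_0-\sigma$. Thus

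$$\lambda=u^Hr_0 \tag{4.1}$$

is the only finite eigenvalue. It is simple, its left eigenvector is $u$, and $Mx_*$ is parallel to $z$, so (2.1) holds. The right-hand side of (2.2) vanishes. Finally, (2.3) holds because $|\lambda|\le\|r_0\|\tan\theta$ and hence $\|r_0-\lambda z\|\le\|r_0\|\sec\theta$.

*The remaining uncertainty.* At each stage $A$ will have been defined on $z$ and, injectively, on a subspace $\mathcal Y\subseteq\mathcal N$, with $z\notin\mathcal H:=A\mathcal Y$. Let $c$ be the shortest vector with $c^Hz=1$ and $c\perp\mathcal H$. It lies in $\mathcal H+\operatorname{span}\{z\}$. Let $p$ be the component of $r_0$ orthogonal to $\mathcal H+\operatorname{span}\{z\}$, and put $\hat p=p/\|p\|$. Initially $\mathcal Y=\{0\}$, $c=z$ and $p=r_0$. Our answers will keep $p\ne0$ and $\|c\|\le\sec\theta$.

Both vectors $u=c\pm(\sec^2\theta-\|c\|^2)^{1/2}\hat p$ satisfy $u^Hz=1$, $\|u\|=\sec\theta$ and $u\perp\mathcal H$. For either of them, $A|_{\mathcal Y}$ extends to a bijection $\mathcal N\to u^\perp$. The two resulting pencils agree with all the answers given, so the method produces the same output for both. By (4.1), one of them has

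$$|\hat\lambda-\lambda|\ge\|p\|\,(\sec^2\theta-\|c\|^2)^{1/2}. \tag{4.2}$$

*Answering a product.* At each request, let $d$ be a unit vector orthogonal to $\mathcal H$, $z$, $r_0$ and, for a solve, $b$. It exists because $n\ge k+m+3$. For a product with $x=\alpha z+\xi$, $\xi\in\mathcal N$, the answer is already determined if $\xi\in\mathcal Y$. Otherwise define $A\xi=d$. This leaves $c$ and $p$ unchanged.

*Answering a solve.* If $b=0$, return $y=0$. Otherwise we shall choose $G$ with $\angle(G,b)=\varphi$ and a scalar $\alpha$. We then take any $\xi\in\mathcal N\setminus\mathcal Y$ and define

$$A\xi=s:=G-\alpha(r_0-\sigma z).$$

Since $(A-\sigma M)(\alpha z+\xi)=G$, a multiple of $\alpha z+\xi$ is an admissible answer.

Let $G_\perp$ be the component of $G$ orthogonal to $\mathcal H+\operatorname{span}\{z,r_0\}$. Suppose that $q\in(0,1)$ and $R>0$ satisfy

$$\|G_\perp\|\ge R,\qquad |\hat p^HG|\le L:=R\sqrt{q^{-2}-1}. \tag{4.3}$$

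We claim that $\alpha$ can be chosen so that the updated vectors satisfy

$$\|p_+\|\ge q\|p\|,\qquad \|c_+\|^2\le\|c\|^2+q^2|c^HG|^2/R^2. \tag{4.4}$$

The component of $s$ orthogonal to $\mathcal H+\operatorname{span}\{z\}$ is $s'=\zeta\hat p+G_\perp$, where $\zeta=\hat p^HG-\alpha\|p\|$. Since $s'\ne0$, injectivity and the condition $z\notin\mathcal H$ are preserved. We have $c_+=c-s'(s^Hc)/\|s'\|^2$, and $p_+$ is the component of $p$ orthogonal to $s'$. Hence

$$\|c_+\|^2=\|c\|^2+\frac{|c^Hs|^2}{\|s'\|^2},\qquad \|p_+\|=\|p\|\,\frac{\|G_\perp\|}{\|s'\|}.$$

Any value of $\zeta$ can be obtained by choosing $\alpha$, and every $|\zeta|\le L$ gives the first bound in (4.4). The number $c^Hs$ is an affine function of $\zeta$. It equals $c^HG$ at $\zeta=\hat p^HG$, which lies in the disc $|\zeta|\le L$. If this function vanishes somewhere in the disc, choose that point. Otherwise the minimum modulus principle gives a point with $|\zeta|=L$ and $|c^Hs|\le|c^HG|$, and there $\|s'\|^2\ge L^2+R^2=R^2/q^2$. This proves (4.4).

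*Case 1.* Here $b$ is parallel to $z$. Let $q^2=1-(1-\kappa^2)^{1/(k+1)}$, $w=c-z$ and $a=1-\|w\|^2\tan^2\varphi$. Initially $a=1$. Choose

$$G=z-(\tan^2\varphi)\,w+(\sqrt a\,\tan\varphi)\,d.$$

Then $z^HG=1$ and $\|PG\|=\tan\varphi$, so $\angle(G,b)=\varphi$. Also $\hat p^HG=0$ and $c^HG=a$, and (4.3) holds with $R=\sqrt a\tan\varphi$. By (4.4), $a_+\ge(1-q^2)a>0$. After at most $k$ solves, $\|p\|\ge q^k\|r_0\|$ and

$$\tan^2\varphi\,(\sec^2\theta-\|c\|^2)=a-(1-\kappa^2)\ge(1-q^2)^kq^2\ge(1-\kappa^2)q^2.$$

The right-hand side of (4.2) is thus at least $\sqrt{1-\kappa^2}\,q^{k+1}\|r_0\|\cot\varphi$. The result follows from $1-\exp(-x)\ge x\exp(-x)$ with $x=\Gamma_1^2/(k+1)$.

*Case 2.* Let $q^2=\tan^2\varphi\,((\sec^2\theta)^{1/(k+1)}-1)$. The assumption on $k$ says that $q\le\tau$. Choose $G=b/\|b\|+(\tan\varphi)\,d$ and $R=\tan\varphi$. Then $L\ge1$, so (4.3) holds. Since $|c^HG|\le\|c\|$, (4.4) gives

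$$\|c_+\|^2\le(\sec^2\theta)^{1/(k+1)}\|c\|^2.$$

After at most $k$ solves, $\|p\|\ge q^k\|r_0\|$ and $\sec^2\theta-\|c\|^2\ge q^2\cot^2\varphi$. The result follows from (4.2) and $q^2\ge\Gamma_2^2/(k+1)$. ∎

Consequently, no method in the class of case $j$ satisfies a bound $|\hat\lambda-\lambda|\le K(\Gamma/\sqrt k)^k\|r_0\|$ with $\Gamma<\Gamma_j$ and $K$ independent of $k$, $n$ and the problem. Theorem 3.5 provides such a bound for every $\Gamma>\Gamma_j$ once $\varepsilon$ is small enough. The dimension in Theorem 4.1 grows with $k$, so the theorem does not limit the asymptotic rate for a single fixed pencil.

## 5. Two examples

The first example shows that a change of shift is needed to improve on linear convergence.

**Example 5.1 (The usual Rayleigh quotient shift).** Take a pencil from the family in the proof of Theorem 4.1, with $u=z+w$, $w\perp z$, $\|w\|=\tan\theta$, and $r_0$ a small nonzero multiple of $w$. Let $\kappa<1$. Run inexact inverse iteration with the shift [7, (2.10)], which here is $\sigma_i=z^HAx_i/z^Hx_i$.

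The solver may return a multiple of

$$y=(A-\sigma_iM)^{-1}G,\qquad G=z-(\tan\varphi)\,w/\|w\|.$$

Multiplying $(A-\sigma_iM)y=G$ by $u^H$ and by $z^H$ gives

$$(\lambda-\sigma_i)\,z^Hy=1-\kappa,\qquad (\sigma_{i+1}-\sigma_i)\,z^Hy=1.$$

Hence

$$\sigma_{i+1}-\lambda=-\frac{\kappa}{1-\kappa}\,(\sigma_i-\lambda),\qquad \sigma_0=0\ne\lambda.$$

Convergence is exactly linear for $\kappa<\frac12$. It fails for $\frac12\le\kappa<1$, however small $r_0$ is. The secant shift converges superlinearly throughout $0<\kappa<1$.

The second example shows that the threshold in case 1 of Theorem 3.5 is sharp.

**Example 5.2 (Tolerances above $\cos\theta$).** Take any pencil with equality in (2.1), and let $\tau>\cos\theta$. Use the right-hand sides $Mx_i$, rescaled solutions as iterates, and any shifts that are not eigenvalues.

If $x_0$ is close enough to $x_*$, the vector $d_0=uu^HMx_0/\|u\|^2$ has norm less than $\tau\|Mx_0\|$. The solution of

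$$(A-\sigma_0M)y_0=Mx_0-d_0$$

is therefore admissible. Multiplication by $u^H$ shows that $u^HMy_0=0$. If all later solves are exact, then $u^HMx_i=0$ for every $i\ge1$ for which the iteration is defined, so the iterates cannot converge to $x_*$. Thus no choice of shifts extends the standard form to $\tau>\cos\theta$, whereas the modified form converges locally for every $\tau<1$.

## References

[1] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., 26 (2001), pp. 248–264.

[2] J. Berns-Müller, I. G. Graham, and A. Spence, *Inexact inverse iteration for symmetric matrices*, Linear Algebra Appl., 416 (2006), pp. 389–413.

[3] J. Berns-Müller and A. Spence, *Inexact inverse iteration with variable shift for nonsymmetric generalized eigenvalue problems*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 1069–1082.

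[4] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[5] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[6] M. A. Freitag and P. Kürschner, *Tuned preconditioners for inexact two-sided inverse and Rayleigh quotient iteration*, Numer. Linear Algebra Appl., 22 (2015), pp. 175–196.

[7] M. A. Freitag and A. Spence, *Convergence theory for inexact inverse iteration applied to the generalised nonsymmetric eigenproblem*, Electron. Trans. Numer. Anal., 28 (2007), pp. 40–64.

[8] D. M. Gay and R. B. Schnabel, *Solving systems of nonlinear equations by Broyden's method with projected updates*, in Nonlinear Programming 3, Academic Press, New York, 1978, pp. 245–281.

[9] G. H. Golub and Q. Ye, *Inexact inverse iteration for generalized eigenvalue problems*, BIT, 40 (2000), pp. 671–684.

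[10] M. E. Hochstenbach and G. L. G. Sleijpen, *Two-sided and alternating Jacobi–Davidson*, Linear Algebra Appl., 358 (2003), pp. 145–172.

[11] I. C. F. Ipsen, *Computing an eigenvector with inverse iteration*, SIAM Rev., 39 (1997), pp. 254–291.

[12] E. Jarlebring, *Broyden's method for nonlinear eigenproblems*, arXiv:1802.07322, 2018.

[13] Z. Jia, *Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems*, Linear Algebra Appl., 259 (1997), pp. 1–23.

[14] Z. Jia, *On convergence of the inexact Rayleigh quotient iteration with MINRES*, arXiv:0906.2238, 2009.

[15] D. Lin, H. Ye, and Z. Zhang, *Explicit superlinear convergence rates of Broyden's method in nonlinear equations*, arXiv:2109.01974, 2021.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] D. B. Szyld and F. Xue, *Efficient preconditioned inner solves for inexact Rayleigh quotient iteration and their connections to the single-vector Jacobi–Davidson method*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 993–1018.

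[18] D. B. Szyld and F. Xue, *Local convergence analysis of several inexact Newton-type algorithms for general nonlinear eigenvalue problems*, Numer. Math., 123 (2013), pp. 333–362.
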